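\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\ub}{\overline{u}}

\begin{document}
\title[Robust Stackelberg controllability for the KS equation: a short proof]{A short proof of local robust Stackelberg controllability for the Kuramoto--Sivashinsky equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the robust Stackelberg controllability theorem of Montoya and Breton for the clamped Kuramoto--Sivashinsky equation on an interval. Suppose that the follower control and the disturbance are expensive enough, that the initial datum is close to that of a free trajectory, and that the follower's target is close to this trajectory in a norm whose weight blows up at the final time. Then there is a leader control for which the follower and the disturbance have a unique saddle point and the state reaches the trajectory. The proof rests on one weighted inequality for a single equation, obtained by integration by parts, and on the contraction principle. It needs no assumption on the relative position of the leader, follower and observation regions.
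\end{abstract}
\maketitle

\section{Main problems. Robust Stackelberg controllability}

In a Stackelberg strategy one control, the leader, is chosen first, and a second control, the follower, gives the best reply to it. In robust control the best reply must withstand the worst disturbance, so one looks for a saddle point. Robust Stackelberg controllability combines the two: the leader has to bring the state to a prescribed value while the follower and the disturbance play their saddle point.

Hierarchic problems with an exact controllability objective were studied for second-order parabolic equations in \cite{AFS}, for the Kuramoto--Sivashinsky (KS) equation in \cite{CS}, and for fourth-order equations in several dimensions in \cite{YL}. The robust version was treated for heat equations in \cite{HT} and for the Navier--Stokes system in \cite{MT}. Montoya and Breton \cite{MB} obtained it for the KS equation, and their theorem is the subject of this paper. A linear stochastic counterpart appears in \cite{EOR}.

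The proof in \cite{MB} characterizes the saddle point by a forward--backward system. It applies the Carleman estimate of \cite{CMP} to both equations of the adjoint system, with different weights, and removes one observation by assuming that the leader's region meets the observation region. Weighted regularity estimates and an inverse mapping theorem complete the argument. The later works \cite{YL,EOR} also rely on Carleman estimates for a coupled system and on such an intersection condition.

The present proof differs in two ways.
\begin{enumerate}
\item[1.] We control a \emph{single} linear equation, in such a way that the state decays with \emph{the same} time weight as the source. A backward equation preserves every increasing time weight, so the coupling becomes a small perturbation. No observability inequality for a system is needed, and no Carleman estimate is quoted.
\item[2.] We replace the convexity analysis and the minimax theorem by an exact identity for the cost. It shows directly that the solution we construct is the unique global saddle point.
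\end{enumerate}
Only textbook facts on Sobolev spaces and linear parabolic equations are used without proof.

\subsection{Main problems}
Let $T>0$ and $Q=(0,1)\times(0,T)$, and let $\omega,\Oc,\Oc_d$ be nonempty open subsets of $(0,1)$. Functions defined on a subset of $Q$ are extended by zero. The state solves
\begin{equation}\label{ks}
\begin{cases}
u_t+u_{xxxx}+u_{xx}+uu_x=h1_\omega+v1_{\Oc}+\psi&\text{in }Q,\\
u=u_x=0&\text{on }\{0,1\}\times(0,T),\\
u(\cdot,0)=u_0&\text{in }(0,1).
\end{cases}
\end{equation}
Here $h\in L^2(\omega\times(0,T))$ is the leader, $v\in L^2(\Oc\times(0,T))$ the follower and $\psi\in L^2(Q)$ the disturbance. For $u_0\in L^2(0,1)$ there is exactly one solution, whatever the size of the data (Lemma \ref{nonlinear}). Given a target $u_d\in L^2(\Oc_d\times(0,T))$, set
\[
J_r(v,\psi;h)=\frac12\iint_{\Oc_d\times(0,T)}(u-u_d)^2+\frac{\ell^2}{2}\iint_{\Oc\times(0,T)}v^2-\frac{\gamma^2}{2}\iint_Q\psi^2 .
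\]

\begin{problem}[Robust control]
Given $h$, find a saddle point, that is, a pair $(\bar v,\bar\psi)$ with
\[
J_r(\bar v,\psi;h)\le J_r(\bar v,\bar\psi;h)\le J_r(v,\bar\psi;h)\qquad\text{for all }(v,\psi)\in L^2(\Oc\times(0,T))\times L^2(Q).
\]
\end{problem}

A \emph{free trajectory} is a solution $\ub$ of \eqref{ks} with $h=v=\psi=0$ and initial datum $\ub_0\in L^2(0,1)$.

\begin{problem}[Robust Stackelberg controllability]
Given a free trajectory $\ub$, find $h$ such that the saddle point exists, is unique, and its state satisfies $u(\cdot,T)=\ub(\cdot,T)$.
\end{problem}

\subsection{Main results}
The first result contains \cite[Theorem 1.1]{MB}, where $u_0\in H^2_0(0,1)$.

\begin{theorem}\label{thm1}
Let $u_0\in L^2(0,1)$, $h\in L^2(\omega\times(0,T))$ and $u_d\in L^2(\Oc_d\times(0,T))$. If $\ell$ and $\gamma$ are large enough, depending on $T$ and on the norms of these data, then $J_r(\cdot,\cdot\,;h)$ has a unique saddle point.
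\end{theorem}

For the main theorem we fix the weight
\begin{equation}\label{rho}
\rho(t)=\exp\Bigl(\frac{s}{T-t}\Bigr),\qquad s=10^6 .
\end{equation}

\begin{theorem}\label{thm2}
Let $T>0$, let $\omega,\Oc,\Oc_d\subset(0,1)$ be any nonempty open sets, and let $\ub$ be a free trajectory. There exist $\ell_0,\gamma_0,\delta>0$ with the following property. Let $\ell\ge\ell_0$ and $\gamma\ge\gamma_0$, and let $u_0\in L^2(0,1)$ and $u_d\in L^2(\Oc_d\times(0,T))$ satisfy
\begin{equation}\label{small}
\|u_0-\ub_0\|_{L^2(0,1)}+\iint_{\Oc_d\times(0,T)}\rho^2(\ub-u_d)^2\le\delta .
\end{equation}
Then there is $h\in L^2(\omega\times(0,T))$ such that $J_r(\cdot,\cdot\,;h)$ has a unique saddle point $(\bar v,\bar\psi)$, and the corresponding solution of \eqref{ks} satisfies $u(\cdot,T)=\ub(\cdot,T)$.
\end{theorem}

This contains \cite[Theorem 1.2]{MB}. That theorem gives the same conclusion for some unspecified weight blowing up at $T$ (the weights are compared in Section \ref{comments}), under the additional hypotheses
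\[
\omega\cap\Oc_d\ne\emptyset,\qquad\omega\cap\Oc=\emptyset,\qquad\ub\in C([0,T];H_0^2)\cap L^2(0,T;H^4).
\]
The case $\omega\cap\Oc\neq\emptyset$ is listed as an open problem in \cite[Section 4]{MB}.

Section \ref{robust} treats the saddle point and Section \ref{control} proves Theorem \ref{thm2}. Section \ref{comments} contains comments, and the Appendix collects the energy estimates.

\smallskip\noindent\emph{Notation.} We write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(0,1)$, $|\cdot|_\infty$ for the norm of $L^\infty(0,1)$, and $\|\cdot\|$ for the norm of $L^2(Q)$. The space $H^2_0$ is normed by $|g_{xx}|$, and $\|\cdot\|_*$ is the corresponding norm of $L^2(0,T;H^{-2})$. We often use
\begin{equation}\label{poincare}
|g|\le|g|_\infty\le|g_x|\qquad\text{if }g\in H^1(0,1)\text{ and }g(0)=0 .
\end{equation}
Put $X=C([0,T];L^2(0,1))$ and
\begin{align*}
W&=\{y\in L^2(0,T;H_0^2):\ y_t\in L^2(0,T;H^{-2})\}\subset X,\\
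\Dc&=\{\varphi\in L^2(0,T;H^4\cap H^2_0):\ \varphi_t\in L^2(Q)\}\subset C([0,T];H_0^2).
\end{align*}
Solutions are always taken in $W$. By \eqref{poincare} and duality,
\begin{equation}\label{product}
\|f\|_*\le\|f\|,\qquad\|(pq)_x\|_*\le\|p\|_X\|q\| .
\end{equation}
For $a\in X$, the linearized operator and its adjoint are
\[
L_ay=y_t+y_{xxxx}+y_{xx}+(ay)_x,\qquad L_a^*\varphi=-\varphi_t+\varphi_{xxxx}+\varphi_{xx}-a\varphi_x .
\]
Finally, $U(f)$ is the solution of \eqref{ks} with initial datum $u_0$ and right-hand side $f$.

\section{The robust control problem}\label{robust}

For $u\in X$, let $z[u]\in\Dc$ be the solution of
\[
L_u^*z=(u-u_d)1_{\Oc_d},\qquad z(T)=0 .
\]
The usual optimality system (see \cite{BTZ,MB}) can be written as one equation:
\begin{equation}\label{opt}
u=U(h+\kappa z[u]),\qquad\text{where }\kappa=\gamma^{-2}-\ell^{-2}1_{\Oc}.
\end{equation}
Note that $|\kappa|_\infty\le\max(\ell^{-2},\gamma^{-2})$. We use \eqref{opt} only as a sufficient condition.

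\subsection{Characterization of the robust control}
We first estimate $z[u]$. The next lemma will be applied with $\sigma=1$ and with $\sigma=\rho$.

\begin{lemma}\label{adjoint}
Let $\sigma\in C^1([0,T))$ be positive and nondecreasing. Suppose that $\|u\|_X$, $\|\tilde u\|_X$ and $\|\sigma(u-u_d)1_{\Oc_d}\|$ are at most $R$. Then, with $C=C(R,T)$,
\[
\|\sigma z[u]\|\le\|\sigma z[u]_{xx}\|\le C,\qquad
\|\sigma(z[\tilde u]-z[u])\|\le C\bigl(\|\tilde u-u\|_X+\|\sigma(\tilde u-u)\|\bigr).
\]
\end{lemma}

\begin{proof}
Let $z\in\Dc$, $z(T)=0$ and $\|a\|_X\le R$. By \eqref{backward}, $\int_t^T|z_{xx}|^2\le C\int_t^T|L_a^*z|^2$ for every $t$. For any function $F(t)\ge0$, Tonelli's theorem gives
\[
\int_0^T\sigma^2F=\sigma(0)^2\int_0^TF+\int_0^T(\sigma^2)'(t)\Bigl(\int_t^TF\Bigr)dt .
\]
Since $(\sigma^2)'\geq0$, it follows that $\|\sigma z\|\le\|\sigma z_{xx}\|\le C\|\sigma L_a^*z\|$. This proves the first claim. It also proves the second, because
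\[
L_{\tilde u}^*(z[\tilde u]-z[u])=(\tilde u-u)(1_{\Oc_d}+z[u]_x)
\]
and $\|\sigma(\tilde u-u)z[u]_x\|\le\|\tilde u-u\|_X\|\sigma z[u]_{xx}\|$ by \eqref{poincare}.
\end{proof}

The idea of certifying global optimality by a bound on the adjoint state is used in \cite{ADH} for semilinear elliptic problems. Here it takes the following form.

\begin{lemma}\label{verify}
For each $R$ there is $m=m(R,T)$ with the following property. Let $\ell,\gamma\ge m$, and let $u$ solve \eqref{opt} with $\|u\|_X\le R$ and $\|(u-u_d)1_{\Oc_d}\|\le R$. Then
\[
\bar v=-\ell^{-2}z[u]1_{\Oc},\qquad\bar\psi=\gamma^{-2}z[u]
\]
is the unique saddle point of $J_r(\cdot,\cdot\,;h)$, and $u$ is its state.
\end{lemma}

\begin{proof}
Write $z=z[u]$ and $J=J_r(\cdot,\cdot\,;h)$. By \eqref{opt}, $u$ is the state of $(\bar v,\bar\psi)$. Let $u+y$ be the state of any other pair $(\bar v+v,\bar\psi+\psi)$. Then $L_uy=v+\psi-\frac12(y^2)_x$ and $y(0)=0$, so Green's formula \eqref{green} gives
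\[
\iint_Q(u-u_d)1_{\Oc_d}\,y=\iint_Q(v+\psi)z+\frac12\iint_Qz_xy^2 .
\]
Expand the three squares in $J$. Since $\ell^2\bar vv-\gamma^2\bar\psi\psi=-(v+\psi)z$, the linear terms cancel, and
\begin{equation}\label{identity}
J(\bar v+v,\bar\psi+\psi)-J(\bar v,\bar\psi)=\frac{\ell^2}{2}\|v\|^2-\frac{\gamma^2}{2}\|\psi\|^2+\frac12\iint_Q(1_{\Oc_d}+z_x)y^2 .
\end{equation}
By Lemma \ref{adjoint} and \eqref{stability},
\[
\Bigl|\iint_Q(1_{\Oc_d}+z_x)y^2\Bigr|\le\bigl(T+\sqrt T\,\|z_{xx}\|\bigr)\|y\|_X^2\le K\|v+\psi\|^2 .
\]
The constant $K$ depends only on $R$ and $T$, however large $v$ and $\psi$ are. Take $m^2=K+1$. Setting first $\psi=0$ and then $v=0$ in \eqref{identity}, we see that $\bar v$ is the only global minimizer of $J(\cdot,\bar\psi)$ and $\bar\psi$ is the only global maximizer of $J(\bar v,\cdot)$. In particular $(\bar v,\bar\psi)$ is a saddle point. If $(\hat v,\hat\psi)$ is also one, then
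\[
J(\bar v,\bar\psi)\le J(\hat v,\bar\psi)\le J(\hat v,\hat\psi)\le J(\bar v,\hat\psi)\le J(\bar v,\bar\psi).
\]
Equality holds throughout, so $\hat v=\bar v$ and $\hat\psi=\bar\psi$.
\end{proof}

\subsection{Existence of the saddle point}
\begin{proof}[Proof of Theorem \ref{thm1}]
By \eqref{apriori}, some closed ball $B$ of $X$ centered at $0$ contains $U(h+f)$ whenever $\|f\|\le1$. By Lemma \ref{adjoint} with $\sigma=1$, the map $z[\cdot]:B\to L^2(Q)$ is bounded and Lipschitz. Hence, by \eqref{stability}, $u\mapsto U(h+\kappa z[u])$ is a contraction of $B$ when $|\kappa|_\infty$ is small. As $B$ does not depend on $\ell$ and $\gamma$, Lemma \ref{verify} applies to the fixed point when they are large.
\end{proof}

\section{Controllability}\label{control}

To prove Theorem \ref{thm2} we must find $h$ and a solution of \eqref{opt} with $u(T)=\ub(T)$. We prove an inequality for $L_a^*$, deduce a control result for $L_a$, and apply the contraction principle.

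\subsection{Carleman inequalities}
What matters in the next estimate is that $\varphi_{xx}$ and $L_a^*\varphi$ carry the same weight, and that this weight depends only on time.

\begin{proposition}\label{carleman}
Let $a\in X$. There is $C=C(T,\omega,\|a\|_X)$ such that
\[
|\varphi(0)|+\|\rho^{-1}\varphi_{xx}\|\le C\bigl(\|\rho^{-1}L_a^*\varphi\|+\|\varphi1_\omega\|\bigr)\qquad\text{for all }\varphi\in\Dc .
\]
\end{proposition}

We begin with functions that vanish near one endpoint. Set
\[
\mu=\frac{\rho'}{\rho}=\frac{s}{(T-t)^2},\qquad
I(\varphi)=|\varphi(0)|+\|\rho^{-1}\varphi_{xx}\|+\|\rho^{-1}\mu^{-1}\varphi_{xxxx}\| .
\]

\begin{lemma}\label{oneside}
Let $a\in X$. There is $C=C(T,\|a\|_X)$ such that $I(\varphi)\le C\|\rho^{-1}L_a^*\varphi\|$ for every $\varphi\in\Dc$ that vanishes for $x$ near $1$, or for $x$ near $0$.
\end{lemma}

We split a conjugated operator into symmetric and antisymmetric parts, as is customary \cite{FI}. The phase is linear in $x$, so both parts have coefficients independent of $x$, and the positivity comes from multipliers containing the factor $x$. These devices go back to H\"ormander \cite{Ho} and Nirenberg \cite{Ni}. The use of a stationary estimate to absorb $\mu'$ was suggested by the resolvent conditions of Duyckaerts and Miller \cite{DM}.

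\begin{proof}
The reflection $x\mapsto1-x$ replaces $a$ by $-a(1-x,t)$, so we may assume that $\varphi$ vanishes near $x=1$. Let $\tau\ge1$ be a constant, and put
\[
y=e^{\tau x+\tau^4t}\rho^{-1}\varphi,\qquad D=\partial_x-\tau,\qquad c(t)=2\tau^4-\mu(t).
\]
Expanding $D^4$, we find
\begin{equation}\label{conj}
e^{\tau x+\tau^4t}\rho^{-1}L_a^*\varphi=Sy+Ay+D^2y-aDy,
\end{equation}
where
\[
Sy=y_{xxxx}+6\tau^2y_{xx}+cy,\qquad Ay=-y_t-4\tau y_{xxx}-4\tau^3y_x .
\]
Write $N=\|Sy\|^2+\|Ay\|^2$ and $G=\|\rho^{-1}L_a^*\varphi\|$. Since $\rho^{-1}$ vanishes to infinite order at $T$, the number $N$ is finite and no boundary term arises at $t=T$. When integrating in $x$ we use that $y=y_x=0$ at $x=0$ and that $y=0$ near $x=1$. Until $\tau$ is fixed, constants $C$ do not depend on it.

\smallskip\noindent\textbf{Step 1: $N$ controls $y$.} At almost every time, integration by parts gives
\begin{align}
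(Sy,y)&=|y_{xx}|^2-6\tau^2|y_x|^2+c|y|^2,\label{m1}\\
(Sy,2xy_x)&=3|y_{xx}|^2-6\tau^2|y_x|^2-c|y|^2,\label{m2}\\
(Sy,2xy_{xxx})&=-|y_{xxx}|^2-6\tau^2|y_{xx}|^2+3c|y_x|^2,\label{m3}\\
(Ay,xy)&=-\tfrac12\tfrac{d}{dt}(xy,y)-6\tau|y_x|^2+2\tau^3|y|^2.\label{m4}
\end{align}
The first three identities combine to
\[
M:=|y_{xxx}|^2+2\tau^2|y_{xx}|^2+(6\tau^4+3\mu)|y_x|^2=-\bigl(Sy,\,2xy_{xxx}+2\tau^2xy_x+\tau^2y\bigr).
\]
By \eqref{poincare}, the right-hand side is at most $|Sy|\,(2|y_{xxx}|+3\tau^2|y_x|)\le|Sy|\sqrt{6M}$. Therefore
\begin{equation}\label{e1}
|y_{xxx}|^2+2\tau^2|y_{xx}|^2+(6\tau^4+3\mu)|y_x|^2\le6|Sy|^2 .
\end{equation}
Next integrate \eqref{m4} in time. The term at $t=0$ is nonnegative, so $2\tau^6\|y\|^2\le6\tau^4\|y_x\|^2+\tau^3\|y\|\|Ay\|$. By \eqref{e1} and Young's inequality,
\begin{equation}\label{e2}
\tau^6\|y\|^2\le6N .
\end{equation}
At times when $\mu\ge4\tau^4$ we have $-c\ge\mu/2$. Then \eqref{m1} and $|y_{xx}|^2=-(y_x,y_{xxx})$ give
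\[
\tfrac12\mu|y|^2\le|y_{xx}|^2+|Sy||y|\le|y_x|\bigl(|y_{xxx}|+|Sy|\bigr),
\]
so \eqref{e1} yields $\mu^{3/2}|y|^2\le2\sqrt2(\sqrt6+1)|Sy|^2\le10|Sy|^2$. At all other times $\mu^{3/2}\le8\tau^6$, and we use \eqref{e2}. Altogether $\int_0^T\mu^{3/2}|y|^2\le58N$. Since $\mu'=2s^{-1/2}\mu^{3/2}$ and $s=10^6$,
\begin{equation}\label{e3}
\int_0^T\mu'|y|^2\,dt\le\frac N2 .
\end{equation}

\smallskip\noindent\textbf{Step 2: the cross term.} Integrating by parts once more,
\[
2(Sy,Ay)=-\frac{d}{dt}(Sy,y)-\mu'|y|^2+4\tau\,y_{xxx}(0,t)^2+20\tau^3y_{xx}(0,t)^2 .
\]
The last two terms are nonnegative. Also, \eqref{m1} can be written as
\[
(Sy,y)=|y_{xx}+3\tau^2y|^2-(7\tau^4+\mu)|y|^2 .
\]
We integrate in time and use \eqref{e3} and $|y(\cdot,0)|\le e^\tau|\varphi(0)|$. This gives
\begin{equation}\label{e4}
\frac N2\le\|Sy+Ay\|^2+C\tau^4e^{2\tau}|\varphi(0)|^2 .
\end{equation}

\smallskip\noindent\textbf{Step 3: choice of $\tau$.} By \eqref{poincare}, $|aDy|\le\|a\|_X(|y_{xx}|+\tau|y_x|)$. Hence \eqref{e1} and \eqref{e2} give $\|D^2y-aDy\|^2\le C\tau^{-2}N$, and by \eqref{conj}
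\[
\|Sy+Ay\|^2\le C_\tau G^2+C\tau^{-2}N .
\]
For $T/4<t<T/2$ we have $|\varphi(t)|\le Ce^{-\tau^4T/4}|y(t)|$. Apply the energy estimate \eqref{backward} on $(0,t)$, average over these $t$, and use \eqref{e2}. We get
\begin{equation}\label{e5}
|\varphi(0)|^2\le C\bigl(e^{-\tau^4T/2}N+G^2\bigr).
\end{equation}
Thus \eqref{e4} becomes
\[
N\le C_\tau G^2+C\bigl(\tau^{-2}+\tau^4e^{2\tau-\tau^4T/2}\bigr)N .
\]
Fix $\tau$ so large that the last term is at most $N/2$. Then $N\le CG^2$. By \eqref{e1}, \eqref{e2} and \eqref{e5}, the quantities $|\varphi(0)|$ and $\|\partial_x^jy\|$, $0\le j\le3$, are at most $CG$. So is the norm of
\[
\mu^{-1}y_{xxxx}=y+\mu^{-1}(Sy-6\tau^2y_{xx}-2\tau^4y).
\]
As $\rho^{-1}\varphi=e^{-\tau x-\tau^4t}y$ and $\mu^{-1}$ is bounded, the lemma follows from Leibniz's rule.
\end{proof}

\begin{proof}[Proof of Proposition \ref{carleman}]
Take an open interval $\omega_0\subset\subset\omega$ and a smooth function $\chi(x)$ equal to $1$ on the left of $\omega_0$ and to $0$ on its right. The commutator $[L_a^*,\chi]$ has order three and is supported in $\overline{\omega_0}$. Its only term containing $a$ is $-a\chi_x$. Since $H^3(\omega_0)\subset L^\infty(\omega_0)$, we have $|[L_a^*,\chi]\varphi|\le C\|\varphi\|_{H^3(\omega_0)}$. Applying Lemma \ref{oneside} to $\chi\varphi$ and to $(1-\chi)\varphi$ gives
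\begin{equation}\label{glue}
I(\varphi)\le C\|\rho^{-1}L_a^*\varphi\|+C\|\rho^{-1}\varphi\|_{L^2(0,T;H^3(\omega_0))}.
\end{equation}
Recall the interpolation inequality \cite[Theorem 5.2]{AF}
\[
\|g\|_{H^3(\omega_0)}\le C\bigl(\varepsilon\|g_{xxxx}\|_{L^2(\omega_0)}+\varepsilon^{-3}\|g\|_{L^2(\omega_0)}\bigr),\qquad0<\varepsilon\le1 .
\]
Use it at time $t$ with $\varepsilon=\varepsilon_0/\mu(t)$, where $0<\varepsilon_0\le\mu(0)$. The last term of \eqref{glue} is then at most
\[
C\varepsilon_0I(\varphi)+C\varepsilon_0^{-3}\|\mu^3\rho^{-1}\varphi1_\omega\| .
\]
For small $\varepsilon_0$ the first part is absorbed by the left-hand side of \eqref{glue}. Since $\mu^3\rho^{-1}$ is bounded, the proposition follows.
\end{proof}

\subsection{Null controllability of the linearized equation}
Consider the Banach space
\[
E=\{w\in X:\ \rho w\in L^2(Q)\},\qquad\|w\|_E=\|w\|_X+\|\rho w\| .
\]
Every $w\in E$ satisfies $w(T)=0$, because $w$ is continuous and $\rho\notin L^2(0,T)$.

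The next result follows by the standard duality argument \cite{FI}. It resembles the source term method of \cite{LTT}, but there the source must decay faster than the state.

\begin{proposition}\label{null}
Let $a\in X$. To each $w_0\in L^2(0,1)$ and each $f$ with $\|\rho f\|_*<\infty$ one can assign, linearly in $(w_0,f)$, a control $h\in L^2(\omega\times(0,T))$ such that the solution of $L_aw=h+f$, $w(0)=w_0$, satisfies
\[
\|w\|_E+\|h\|\le C\bigl(|w_0|+\|\rho f\|_*\bigr),\qquad C=C(T,\omega,\|a\|_X).
\]
\end{proposition}

\begin{proof}
Let $H$ be the closure in $L^2(Q)\times L^2(\omega\times(0,T))$ of the pairs $(\rho^{-1}L_a^*\varphi,\varphi1_\omega)$ with $\varphi\in\Dc$. By Proposition \ref{carleman},
\[
\Lambda(\varphi)=(w_0,\varphi(0))+\int_0^T\langle f,\varphi\rangle\,dt
\]
defines a linear form on $H$ of norm at most $C(|w_0|+\|\rho f\|_*)$. Let $(p,-h)\in H$ be its Riesz representative. It is linear in $(w_0,f)$ and obeys the same bound. Let $w$ be the solution with this control $h$. If $\varphi\in\Dc$ and $\varphi(T)=0$, then by \eqref{green}
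\[
\iint_QwL_a^*\varphi=\Lambda(\varphi)+\iint_Qh\varphi=\iint_Q\rho^{-1}p\,L_a^*\varphi .
\]
By Lemma \ref{linear}, $L_a^*\varphi$ ranges over all of $L^2(Q)$. Hence $\rho w=p$. The bound on $\|w\|_X$ follows from \eqref{forward}.
\end{proof}

\subsection{Local exact controllability to trajectories}
\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\delta,\eta\in(0,1]$, and let $B$ be the closed ball of $E$ with center $0$ and radius $\eta$. For $w\in B$ put $u=\ub+w$. By \eqref{small},
\begin{equation}\label{R}
\|u\|_X\le R\quad\text{and}\quad\|\rho(u-u_d)1_{\Oc_d}\|\le R,\qquad\text{where }R=\|\ub\|_X+2 .
\end{equation}
In terms of $w$, equation \eqref{opt} reads
\[
L_{\ub}w=h+F(w),\quad w(0)=u_0-\ub_0,\qquad\text{where }F(w)=\kappa z[\ub+w]-\tfrac12(w^2)_x .
\]
Lemma \ref{adjoint} with $\sigma=\rho$ and \eqref{product} give, for $w,\tilde w\in B$,
\[
\|\rho F(w)\|_*\le C|\kappa|_\infty+\eta^2,\qquad
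\|\rho(F(\tilde w)-F(w))\|_*\le(C|\kappa|_\infty+\eta)\|\tilde w-w\|_E .
\]
Let $\Phi(w)$ be the controlled state that Proposition \ref{null}, with $a=\ub$, assigns to $(u_0-\ub_0,F(w))$. Since that assignment is linear,
\[
\|\Phi(w)\|_E\le C_0(\delta+|\kappa|_\infty+\eta^2),\qquad
\|\Phi(\tilde w)-\Phi(w)\|_E\le C_0(|\kappa|_\infty+\eta)\|\tilde w-w\|_E ,
\]
where $C_0\ge1$ depends only on $T$, $\omega$ and $\|\ub\|_X$. With $m$ as in Lemma \ref{verify}, choose
\[
\eta=\frac1{4C_0},\qquad\delta=\eta^2,\qquad\ell_0=\gamma_0=\max\{\eta^{-1},m(R,T)\}.
\]
For $\ell\ge\ell_0$ and $\gamma\ge\gamma_0$ we have $|\kappa|_\infty\le\eta^2$. Thus $\Phi$ maps $B$ into itself with Lipschitz constant at most $1/2$. Let $w$ be its fixed point and $h$ the associated control. Then $u=\ub+w$ solves \eqref{opt}, and $u(T)=\ub(T)$ because $w\in E$. By \eqref{R}, the inequality $\rho\ge1$ and Lemma \ref{verify}, the functional $J_r(\cdot,\cdot\,;h)$ has a unique saddle point, and $u$ is its state.
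\end{proof}

\section{Comments and open problems}\label{comments}
\begin{itemize}
\item The sets $\Oc$ and $\Oc_d$ enter the estimates only through the bounds $1_{\Oc},1_{\Oc_d}\le1$. This is why no geometric condition appears, and why $\ell_0$, $\gamma_0$ and $\delta$ do not depend on these sets.
\item The statement of \cite[Theorem 1.2]{MB} asks only for some weight that blows up at $T$. The weights in its proof grow like $\exp(C(T-t)^{-2/5})$. The weight \eqref{rho} is explicit and independent of $\ub$ and of the three regions, but it grows faster, so it asks more of $\ub-u_d$ near $T$. We do not know whether the slower rate is admissible when $\omega\cap\Oc_d=\emptyset$. The value $s=10^6$ has not been optimized.
\item The proof depends on the power $\mu^{3/2}$ gained in Step 1 of Lemma \ref{oneside}. Because this exponent exceeds $1$, the relation $\mu'=2s^{-1/2}\mu^{3/2}$ lets $\mu$ blow up in finite time. We make no claim for second-order equations or for higher dimensions.
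\end{itemize}

\section{Appendix}
We record the standard well-posedness facts, with the dependence of the constants that was used above.

\begin{lemma}\label{linear}
Let $\|a\|_X\le R$. The following hold with $C=C(R,T)$.
\begin{enumerate}
\item[a)] For $y_0\in L^2(0,1)$ and $f\in L^2(0,T;H^{-2})$, the problem $L_ay=f$, $y(0)=y_0$, has a unique solution in $W$, and
\begin{equation}\label{forward}
\|y\|_X\le C(|y_0|+\|f\|_*).
\end{equation}
\item[b)] For $g\in L^2(Q)$, the problem $L_a^*\varphi=g$, $\varphi(T)=0$, has a unique solution in $\Dc$. For all $\varphi\in\Dc$ and $0\le t_1\le t_2\le T$,
\begin{equation}\label{backward}
|\varphi(t_1)|^2+\int_{t_1}^{t_2}|\varphi_{xx}|^2\le C\Bigl(|\varphi(t_2)|^2+\int_{t_1}^{t_2}|L_a^*\varphi|^2\Bigr).
\end{equation}
\item[c)] If $y\in W$, $\varphi\in\Dc$ and $\varphi(T)=0$, then
\begin{equation}\label{green}
\iint_QyL_a^*\varphi=(y(0),\varphi(0))+\int_0^T\langle L_ay,\varphi\rangle\,dt .
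\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The spatial parts of $L_a$ and $L_a^*$ are given by the form
\[
b(t;y,\varphi)=(y_{xx},\varphi_{xx})+(y_{xx},\varphi)-(ay,\varphi_x)
\]
and by its transpose. By \eqref{poincare}, this form is bounded on $H_0^2$ uniformly in $t$, and
\[
b(t;y,y)\ge|y_{xx}|^2-(1+R)|y||y_{xx}|\ge\tfrac12|y_{xx}|^2-\tfrac12(1+R)^2|y|^2 .
\]
For a form measurable in $t$ with these two properties, Lions' theorem \cite[Chapter 3]{LM} gives a unique solution in $W$ for data in $L^2(0,1)\times L^2(0,T;H^{-2})$. Testing each equation with its solution and applying Gronwall's lemma gives \eqref{forward} and \eqref{backward}. In b) we have $-\varphi_t+\varphi_{xxxx}=g-\varphi_{xx}+a\varphi_x\in L^2(Q)$ and $\varphi(T)=0$. Expanding in eigenfunctions of the clamped operator $\partial_x^4$ then shows that $\varphi\in\Dc$. Part c) is integration by parts in time.
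\end{proof}

\begin{lemma}\label{nonlinear}
For every $u_0\in L^2(0,1)$ and $f\in L^2(Q)$, equation \eqref{ks} with right-hand side $f$ has a unique solution $U(f)\in W$, and
\begin{equation}\label{apriori}
\|U(f)\|_X\le C(T)(|u_0|+\|f\|).
\end{equation}
If $\|U(f)\|_X\le R$, then for every $\tilde f\in L^2(Q)$
\begin{equation}\label{stability}
\|U(\tilde f)-U(f)\|_X\le C(R,T)\|\tilde f-f\| .
\end{equation}
\end{lemma}

\begin{proof}
We have $(yy_x,y)=0$ for $y\in H_0^2$. Hence the proof of \eqref{forward} applies unchanged to any solution $y\in W$ of $L_ay+yy_x=f$. Taking $a=0$ gives \eqref{apriori}. If $u$ and $\tilde u$ are solutions with sources $f$ and $\tilde f$, then $y=\tilde u-u$ solves $L_uy+yy_x=\tilde f-f$ with $y(0)=0$. Taking $a=u$ gives uniqueness and \eqref{stability}.

For existence, map $u\in C([0,T_1];L^2)$ to the solution of $L_0y=f-\frac12(u^2)_x$, $y(0)=u_0$. On $(0,T_1)$, \eqref{product} gives
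\[
\|(u^2-\tilde u^2)_x\|_*\le\sqrt{T_1}\,\|u+\tilde u\|_X\|u-\tilde u\|_X .
\]
By \eqref{forward}, the map is a contraction of the ball of radius $C(T)(|u_0|+\|f\|)+1$ once $T_1$ is small in terms of $T$ and this radius. The bound \eqref{apriori} allows us to repeat the construction with a fixed step up to time $T$.
\end{proof}

\end{document}
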